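# Superpolynomially Long Worst-Case Trajectories of Locally Competitive Networks and the Price of Fixed-Time Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous dynamical systems are attractive for sparse recovery (SR) because nonlinear feedback can make them settle in a fixed time. Time can be rescaled at will, but the distance travelled by the state cannot. We prove that this distance has no polynomial bound. Consider a locally competitive network with a continuous, odd, increasing response that behaves like a positive power near zero. We construct a LASSO instance with $N$ unknowns on which, for every small enough threshold, the network started from rest stays in $[-3,3]^N$ while one neuron travels at least $c\,e^{c\sqrt N}$. Hence no common scalar gain can make both the settling time and the slew rate polynomial on all instances. Similar bounds hold for unit-step proximal flows, unit-step iterative soft thresholding, and projected gradient flow on linear programs. The instances are worst-case: they have extremely separated scales, and the LASSO minimizers are dense.

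*Keywords:* Sparse Recovery, Dynamical System, Fixed-Time Convergence, Trajectory Length, Klee–Minty Cube

## 1. Introduction

In SR, a signal in $\mathbb R^N$ is estimated from measurements $y\in\mathbb R^M$ taken through a matrix $\Phi\in\mathbb R^{M\times N}$ with $M<N$. A standard estimate is a minimizer of the LASSO objective

$$F(a)=\tfrac12\|y-\Phi a\|_2^2+\lambda\|a\|_1,\qquad \lambda>0. \tag{1}$$

Analog circuits have been proposed as fast solvers of (1). We first recall these systems and then ask what their speed costs.

### 1.1. From the LCA to Fixed-Time Dynamical Systems

Let $H_\lambda(u)=\max(|u|-\lambda,0)\operatorname{sign}(u)$ and $\lceil u\rfloor^\alpha=|u|^\alpha\operatorname{sign}(u)$, both element-wise. Consider

$$\dot u=-\varphi(r),\qquad r=u+(\Phi^T\Phi-I)a-\Phi^Ty,\qquad a=H_\lambda(u), \tag{2}$$

where the response $\varphi$ also acts element-wise.

The choice $\varphi(r)=r$ gives the locally competitive algorithm (LCA) [1, 2]. Yu, Zheng and Barbot [3] proposed $\varphi(r)=\lceil r\rfloor^\alpha$ with $0<\alpha<1$ for finite-time convergence. Ren et al. [4] added a term $\lceil r\rfloor^\beta$ with $\beta>1$, aiming at a settling time independent of the initial state.

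Another approach multiplies a known flow by a state-dependent scalar gain. Examples are the proximal system CAPPA [5] and the general rescaling of Garg [6]. As Wu et al. [7] point out, the settling-time bounds for such gradient-type LASSO solvers still depend on the problem data.

### 1.2. From Settling Time to Trajectory Length

A scalar gain changes the speed along a trajectory but not the trajectory itself. If voltages have a bounded slew rate, the length of the trajectory bounds the settling time from below. Length is also the measure under which polynomial differential equations characterize polynomial time [8]. The natural question is therefore the following.

*When the signals are bounded, is the trajectory length bounded by a polynomial in $N$, whatever the data?*

For least squares the answer is yes: gradient flow has length at most $\sqrt N$ times the initial distance to the solution set, and this order is attained. For general convex functions the length is at most $2^{O(N\log N)}$ times that distance [9, 10]. We know of no earlier superpolynomial lower bound for the LASSO or for linear programs. The LASSO regularization path can have exponentially many pieces [11], but many pieces do not imply a large length.

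We answer the question negatively. The contributions are as follows.

(i) For every continuous, odd, increasing response with $\varphi(t)\sim c_0t^\alpha$ as $t\downarrow0$, where $c_0,\alpha>0$, there is an instance on which (2), started from rest with small enough $\lambda$, stays bounded and has length $e^{\Omega(\sqrt N)}$ (Theorem 1). The matrix has orthonormal rows.

(ii) On that instance, any common scalar gain that achieves convergence has settling time times peak slew rate at least $e^{\Omega(\sqrt N)}$ (Corollary 1).

(iii) The length bound extends to unit-step proximal flows and soft thresholding with small enough $\lambda$, and to projected gradient flow on a linear program with $N$ inequalities (Corollaries 2 and 3).

The construction forces the state along the simplex path of a rescaled Klee–Minty cube [12]. Its use of widely separated scales is inspired by the long central paths of Allamigeon et al. [13]. Steering descent curves by nested sublevel sets is a known technique [14], as is the splitting of a convex hull into two branches [15]. We also recall an unpublished construction of exponentially long gradient curves for unrestricted convex functions, attributed to Angel, Bubeck, Merchan and Nazarov. We claim no priority for such curves. The main new step is Lemma 4, which encodes exponentially many nested sets with only quadratically many linear inequalities.

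Section 2 identifies the limit of (2) for small thresholds. Section 3 builds the instance and proves the lower bound. Section 4 gives consequences and limitations, and Section 5 concludes.

## 2. Dynamical Systems with a Small Threshold

### 2.1. Preliminaries

**Definition 1.** A response $\varphi:\mathbb R\to\mathbb R$ has *order* $\alpha>0$ if it is continuous, odd and strictly increasing, and $\varphi(t)/t^\alpha$ has a finite positive limit as $t\downarrow0$. We then put $p=1+1/\alpha$ and $q=1+\alpha$, so that $1/p+1/q=1$.

The responses of [1, 3, 4] all satisfy this definition. Uniqueness of solutions of (2) is not assumed, and our statements concern every solution.

**Definition 2.** Let $f$ be a real convex function attaining its minimum on a convex subset $\mathcal D$ of a normed space. Its slope is

$$|\partial f|(a)=\sup_{z\in\mathcal D,\ z\ne a}\frac{(f(a)-f(z))_+}{\|a-z\|}.$$

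A curve $a:[0,\infty)\to\mathcal D$ is a *steepest descent curve* if $a$ and $f\circ a$ are locally Lipschitz, $f(a(\tau))\to\min f$, and

$$-(f\circ a)'\ge|\partial f|(a)\,\|a'\|\quad\text{a.e.} \tag{3}$$

This notion is unchanged if a constant is added to $f$, or if $f$ or the norm is multiplied by a positive constant.

**Lemma 1** (Hoffman [16]). *For every matrix $A$ there is a constant $H_A$, independent of $b$, such that*

$$\operatorname{dist}(z,\{z':Az'\le b\})\le H_A\|(Az-b)_+\|_\infty$$

*whenever the set is nonempty.*

### 2.2. The Limit of the Dynamical System

Suppose that $\Phi\Phi^T=I$. Then $P=I-\Phi^T\Phi$ is the orthogonal projector onto $\ker\Phi$. Write

$$\mathcal A=\{a:\Phi a=y\},\qquad E(a)=\|a\|_1,\qquad \rho=y-\Phi u,\qquad w=u-a.$$

We have $\|w\|_\infty\le\lambda$, $\|\rho\|_2=\operatorname{dist}_2(u,\mathcal A)$, and

$$r=Pw-\Phi^T\rho\in\partial F(a). \tag{4}$$

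The next lemma uses the energy-dissipation method of De Giorgi [17].

**Lemma 2.** *Let $\Phi\Phi^T=I$, let $\varphi$ have order $\alpha$, and let $u$ solve (2) with $u(0)\in\{0,\Phi^Ty\}$. Let $t_\lambda$ be the first time at which $\|\rho\|_2\le2N^{3/2}\lambda$.*

*1) The solution extends to all times, $F(a(t))$ is nonincreasing, and $t_\lambda<\infty$. For $t\le t_\lambda$ we have $\int_t^{t_\lambda}\|\dot u\|_1\le2N\|\rho(t)\|_2$. For $t\ge t_\lambda$ we have $\|\rho(t)\|_2\le2N^{3/2}\lambda$.*

*2) Fix $\Phi$ and $y$. Every sequence $\lambda\to0$ has a subsequence along which $\tau\mapsto a(t_\lambda+\tau/\varphi(\lambda))$ converges locally uniformly to a steepest descent curve of $E$ on $\mathcal A$ in the $\ell_p$ norm.*

*Proof.* 1) Almost everywhere, $\dot w_i\dot a_i=0$ for each $i$, and

$$\dot F=r^T\dot a=-\sum_{|u_i|>\lambda}r_i\varphi(r_i)\le0.$$

The two terms in (4) are orthogonal, so $\|r\|_1\ge\|r\|_2\ge\|\rho\|_2$. Chebyshev's sum inequality gives $r^T\varphi(r)\ge\|r\|_1\|\varphi(r)\|_1/N$. Hence

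$$\frac d{dt}\frac12\|\rho\|_2^2=(Pw-r)^T\varphi(r)\le\Big(\sqrt N\lambda-\frac{\|\rho\|_2}N\Big)\|\dot u\|_1 .$$

Whenever $\|\rho\|_2\ge2N^{3/2}\lambda$, it follows that $\frac d{dt}\|\rho\|_2\le-\|\dot u\|_1/(2N)$, and also $\|\dot u\|_1\ge\varphi(\lambda)$. This proves the claims about $t_\lambda$ and $\rho$. By (4), $r$ is bounded, so the solution is global.

2) Let $\Psi=\sum_i\int_0^{r_i}\varphi$ and $G=\Phi^T\Phi$. Since $\dot r=\dot w+G\dot a$ and $G$ is a projector,

$$\dot\Psi=-(\dot w+\dot a)^T(\dot w+G\dot a)=-\|\dot w\|_2^2-\dot w^TG\dot a-\|G\dot a\|_2^2\le-\tfrac34\|\dot w\|_2^2 .$$

After time $t_\lambda$, the vector $\hat r=r/\lambda$ is bounded independently of $\lambda$. Thus $\Psi(t_\lambda)=O(\lambda\varphi(\lambda))$. With primes denoting derivatives in $\tau=\varphi(\lambda)(t-t_\lambda)$, we obtain

$$\int_0^\infty\|w'\|_2^2\,d\tau=O(\lambda),\qquad u'=-\lceil\hat r\rfloor^\alpha+o(1)\ \text{ uniformly}.$$

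By part 1), $u(t_\lambda)$ is bounded. The Arzelà–Ascoli theorem gives a subsequence along which $u$, and therefore $a$, converges to a Lipschitz curve $\bar a$ in $\mathcal A$.

Next, $F(a)/\lambda=E(a)+O(\lambda)$, and

$$-(F/\lambda)'=-\hat r^Tu'+\hat r^Tw'=\tfrac1p\|u'\|_p^p+\tfrac1q\|\hat r\|_q^q+o(1)+O(\|w'\|_2).$$

For any $z\in\mathcal A$, (4) gives

$$E(a)-E(z)\le\frac{F(a)-F(z)}\lambda\le\|\hat r\|_q\|a-z\|_p .$$

So $\liminf\|\hat r(\tau)\|_q\ge|\partial E|(\bar a(\tau))$. Weak lower semicontinuity and Fatou's lemma now give, for $\tau_1<\tau_2$,

$$E(\bar a(\tau_1))-E(\bar a(\tau_2))\ge\int_{\tau_1}^{\tau_2}\Big(\tfrac1p\|\bar a'\|_p^p+\tfrac1q|\partial E|(\bar a)^q\Big)d\tau. \tag{5}$$

Young's inequality yields (3). Finally, the sublevel sets of $E$ are bounded. If $E(\bar a)$ stayed away from its minimum, the slope would stay away from zero, contradicting (5). $\square$

## 3. Long Trajectories of the Dynamical System

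In this section we first construct a long polygonal path. We then encode it in a small linear program, and finally show that (2) follows it. Throughout, $1<p<\infty$ and $n\ge1$ are fixed.

### 3.1. A Long Path of Nearest Points

Put

$$g=\frac1{36p^2},\qquad b=2+g,\qquad \varrho=1-\frac1{36p}.$$

Consider the Klee–Minty cube

$$\mathcal P_k=\{x\in\mathbb R^k:\ 0\le x_1\le1,\ \ x_{l-1}\le x_l\le b^{l-1}-x_{l-1}\ \ (2\le l\le k)\}.$$

Define a path by $\Gamma_1=(0,1)$ and the following recursion. The path $\Gamma_{k+1}$ lists the points $(x,x_k)$ for $x\in\Gamma_k$ in order, and then the points $(x,b^k-x_k)$ for $x\in\Gamma_k$ in reverse order. Since $b>2$, induction gives these facts.

- $\mathcal P_k$ is the convex hull of the $2^k$ points of $\Gamma_k$. Along $\Gamma_k$, the coordinate $x_k$ increases from $0$ to $b^{k-1}$.
- The reflection $x_k\mapsto b^{k-1}-x_k$ reverses $\Gamma_k$. Hence each half of $\Gamma_{k+1}$ is an affine image of $\Gamma_k$ in its original order.
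- Say that an edge of $\Gamma_n$ has *type* $m$ if $m$ is the first coordinate that changes along it. All coordinates $l\ge m$ then change by the same absolute amount, which is $1$ for $m=1$ and $gb^{m-2}$ for $m\ge2$.
- Consecutive edges of types at most $m$ lie in one copy of $\Gamma_m$, possibly reversed. Along them, every coordinate $l\ge m$ is monotone.

Set $\nu_l=\varrho^l$ for $l<n$ and $\nu_n=\varrho^n/(1-\varrho)$. Multiply coordinate $l$ by

$$D_l=(\nu_l/\nu_n)^{1/p}\,b^{-(n-1)}.$$

This turns $\Gamma_n$ into a path $\gamma_0=0,\gamma_1,\dots,\gamma_J$ with $J=2^n-1$. It lies in $[0,1]^n$ because $\varrho^{-1/p}<b$. Write

$$K_j=\operatorname{conv}\{\gamma_j,\dots,\gamma_J\},\qquad d_j=\|\gamma_{j+1}-\gamma_j\|_p,\qquad L(n,p)=\frac1{72p}\exp\Big(\frac{n-1}{72p^2}\Big).$$

**Lemma 3.** *The path has the following properties.*

*1) Its first coordinate changes by $\pm D_1$ on $2^{n-1}$ edges, and $2^{n-1}D_1\ge2L(n,p)$.*

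*2) For $j<J$, the point $\gamma_{j+1}$ is the unique $\ell_p$-nearest point of $K_{j+1}$ to $\gamma_j$.*

*Proof.* 1) The number of edges of type 1 doubles at each level, so there are $2^{n-1}$ of them. Moreover,

$$2^{n-1}D_1\ge(1-\varrho)\Big(\frac2{b\varrho^{1/p}}\Big)^{n-1},\qquad \ln\frac2{b\varrho^{1/p}}\ge-\frac g2+\frac1{36p^2}=\frac1{72p^2}.$$

2) Let the edge from vertex $j$ to vertex $j+1$ have type $k$, and let $\sigma_l$, for $l\ge k$, be the signs of its increments. Fix $i>j+1$. Let $\Delta_l$ be the unscaled increment of coordinate $l$ from vertex $j+1$ to vertex $i$, and put $\Delta=\Delta_n>0$.

By strict convexity of the norm, it suffices to show that

$$\big\langle\lceil\gamma_{j+1}-\gamma_j\rfloor^{p-1},\ \gamma_i-\gamma_{j+1}\big\rangle\ge0 .$$

Up to a positive factor, this inner product equals $\sum_{l\ge k}\nu_l\sigma_l\Delta_l$.

Let $m$ be the largest type of an edge between vertices $j+1$ and $i$. For $l\ge\max(k,m)$, monotonicity gives $\sigma_l\Delta_l=\Delta$. This settles the case $m\le k$.

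Suppose that $m>k$. The terms with $l\ge m$ sum to

$$\Delta\frac{\varrho^m}{1-\varrho}\ge35p\,\Delta\varrho^{m-1}.$$

Also $\Delta\ge gb^{m-2}$, so for $l<m$,

$$|\Delta_l|\le\min(\Delta,b^{l-1})\le\sqrt{\Delta b^{l-1}}\le6p\,\Delta\,2^{-(m-1-l)/2}.$$

The terms with $l<m$ therefore have total absolute value at most

$$6p\,\Delta\varrho^{m-1}\sum_{h\ge0}(\varrho\sqrt2)^{-h}\le24p\,\Delta\varrho^{m-1},$$

because $\varrho\ge35/36$. The whole sum is positive. $\square$

### 3.2. A Small Linear Program for the Path

We need an objective whose sublevel sets approximate $K_0,K_1,\dots,K_J$ in turn. Listing the vertices would take exponential size. Instead, we use one subprogram twice, at two different scales.

**Lemma 4.** *There are integers $0=e_0<e_1<\dots<e_J$ and a constant $C$, depending only on $n$ and $p$, with the following property. For every $\epsilon\in(0,1)$ there is a polytope $\Pi$ of points $(x,h)$ with $x\in[0,1]^n$, described by at most $3n^2+4n-2$ inequalities. One coordinate $v$ of $h$ has minimum $0$ on $\Pi$, and $v\ge0$ is one of the inequalities. The sets*

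$$X(t)=\{x:\ (x,h)\in\Pi\text{ for some }h\text{ with }v\le t\}$$

*satisfy:*

*(S1) $K_j\subseteq X(\epsilon^{e_j})$ for $0\le j\le J$;*

*(S2) $\operatorname{dist}_p(x,K_{j+1})\le\theta d_j+C\epsilon$ whenever $j<J$, $0\le\theta\le2$ and $x\in X(\theta\epsilon^{e_j})$.*

*Proof.* Let $\mathcal C_k\subset\mathbb R^{k+1}$ be the cone over $\mathcal P_k\times\{1\}$. It is described by $2k$ inequalities. Write $\mu(z)$ for the last coordinate of $z$, so that $\|z\|=O(\mu(z))$ on $\mathcal C_k$. Constants in $O(\cdot)$ depend only on $k$ and $p$.

Put $m=2^k$, and let $z_0,\dots,z_{m-1}$ be the points of $\Gamma_k$ with a $1$ appended. There are linear maps $A_0,A_1$, preserving $\mu$, that send this list to the first and second halves of the corresponding list at level $k+1$.

We construct polyhedral cones $\mathcal Q_k\subset\mathcal C_k\times[0,\infty)$ and integers $0=e_0<\dots<e_{m-2}$, the latter independent of $\epsilon$, with two properties.

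(a) $(z_j,\epsilon^{e_j})\in\mathcal Q_k$ for $j\le m-2$, and $(z_{m-1},0)\in\mathcal Q_k$.

(b) Let $(z,v)\in\mathcal Q_k$, $j\le m-2$, $\theta\ge0$ and $v\le\theta\epsilon^{e_j}$. Then there are $c_i\ge0$ with $c_j\le\theta$ and

$$z=\sum_{i\ge j}c_iz_i+O\big(\epsilon(\mu(z)+\theta)\big).$$

For $k=1$, take $\mathcal Q_1=\{(x,\mu,v):0\le x\le\mu,\ \mu-x\le v\}$. Both properties are immediate.

Given $\mathcal Q_k$, put $e^*=e_{m-2}+1$ and $\delta=\epsilon^{e^*}$. Let $(z,v)\in\mathcal Q_{k+1}$ if there are $z',z''\in\mathcal C_k$ and $v'\in\mathbb R$ such that

$$z=A_0z'+A_1z'',\qquad (z'+\delta z'',\,v')\in\mathcal Q_k, \tag{6}$$

$$v'\le v+\delta\mu(z''),\qquad \delta\mu(z')\le v,\qquad \delta^2v'\le v. \tag{7}$$

The new list of exponents is

$$e_0,\dots,e_{m-2},\quad e^*,\quad 3e^*+e_0,\dots,3e^*+e_{m-2}.$$

The three inequalities in (7) act one after another as $v$ decreases. The first runs $\mathcal Q_k$ on the first half of the path and then holds its budget near $\delta$. The second removes $z'$. The third runs the same $\mathcal Q_k$ again on the shrunken second half.

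*Verification of (a).* For $A_0z_j$ with $j\le m-2$, take $z'=z_j$, $z''=0$ and $v=v'=\epsilon^{e_j}$. For $A_0z_{m-1}$, take $z'=z_{m-1}$, $z''=0$, $v'=0$ and $v=\delta$. For $A_1z_j$, take $z'=0$, $z''=z_j$ and $v=\delta^2v'$, where $v'=\delta\epsilon^{e_j}$ if $j\le m-2$ and $v'=0$ if $j=m-1$.

*Verification of (b).* Put $\zeta=z'+\delta z''$ and $\mu=\mu(z)=\mu(z')+\mu(z'')$. Write $\approx$ for equality up to $O(\epsilon(\mu+\theta))$, so that $\zeta\approx z'$. Note that $A_1z''$ is a nonnegative combination of vertices of the second half. There are three cases.

- *$v\le\theta\epsilon^{e_j}$ with $j\le m-2$.* The first inequality of (7) gives $v'\le(\theta+\epsilon\mu)\epsilon^{e_j}$. Apply (b) to $\zeta$ and reduce $c_j$ by at most $\epsilon\mu$. This gives $z'\approx\sum_{i\ge j}c_iz_i$ with $c_j\le\theta$. Now use (6).

- *$v\le\theta\delta$.* The first inequality gives $v'\le\epsilon(\theta+\mu)\epsilon^{e_{m-2}}$. By (b) with index $m-2$, we have $z'\approx c\,z_{m-1}$ for some $c\ge0$. Comparing last coordinates gives $z'\approx\mu(z')z_{m-1}$. The second inequality gives $\mu(z')\le\theta$. Now use (6).

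- *$v\le\theta\delta^3\epsilon^{e_j}$ with $j\le m-2$.* The second inequality gives $\mu(z')\le\theta\delta^2$. Hence $z'\approx0$ and $\zeta/\delta\approx z''$. The third gives $v'/\delta\le\theta\epsilon^{e_j}$. Apply (b) to $(\zeta,v')/\delta$. We obtain $z\approx\sum_{i\ge j}c_iA_1z_i$ with $c_j\le\theta$.

This completes the induction.

Each step uses $\mathcal Q_k$ only once. It adds $4k+2(k+2)+3=6k+7$ inequalities, counting each equation twice. Define $\Pi$ from the description of $\mathcal Q_n$ by setting $\mu=1$, scaling the coordinates by $D_l$, and adding $0\le v\le2$. Let $h$ consist of $v$ and all auxiliary variables. The number of inequalities is

$$3+\sum_{k=1}^{n-1}(6k+7)+2=3n^2+4n-2.$$

The set $\Pi$ is bounded, since all masses are at most $1$ and $0\le v'\le v+1$ at every level.

Put $e_J=e_{J-1}+1$. Property (a) and convexity give (S1) and $\min v=0$. For (S2), take the combination in (b) and replace $\gamma_j$ by $\gamma_{j+1}$. This moves it by at most $\theta d_j$. Its coefficients sum to $1+O(\epsilon)$, so the resulting point is within $O(\epsilon)$ of $K_{j+1}$. $\square$

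### 3.3. Length Analysis

We first show that (S1) and (S2) force every steepest descent curve that starts near $\gamma_0$ to follow the path.

**Lemma 5.** *Fix $n$, $p$, the exponents $e_j$, a constant $C$, and $\eta>0$. The following holds for all sufficiently small $\epsilon>0$.*

*Let $f$ be convex with minimum $0$ on a convex set of pairs $(x,s)$. Suppose that, for some $\xi>0$, the norm satisfies*

$$\|x\|_p\le\|(x,s)\|\le\|x\|_p+\xi\|s\|_p .$$

*Suppose that the $x$-projections $X(t)$ of the sets $\{f\le t\}$ satisfy (S1) and (S2), and that $\xi\|s-s'\|_p\le\epsilon$ for any two points of $\{f\le2\}$.*

*Then every steepest descent curve starting with $f\le1+\epsilon$ and $\|x\|_p\le\epsilon$ has times $\tau_0\le\dots\le\tau_J$ at which $\|x(\tau_j)-\gamma_j\|_p\le\eta$. Moreover, $f>0$ at time $\tau_J$.*

*Proof.* Let $\tau_j$ be the first time at which $f\le(1+\epsilon)\epsilon^{e_j}$, so that $\tau_0=0$. Fix $j<J$ and put $\theta_0=\epsilon^{e_{j+1}-e_j}\le\epsilon$. On $[\tau_j,\tau_{j+1})$ we have $f=\theta\epsilon^{e_j}$ with $(1+\epsilon)\theta_0<\theta\le1+\epsilon$.

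By (S2) and (S1), some point with $f\le\theta_0\epsilon^{e_j}$ lies within distance $\theta d_j+(C+1)\epsilon$ of the current point. Therefore

$$|\partial f|\ge\frac{(\theta-\theta_0)\epsilon^{e_j}}{\theta d_j+(C+1)\epsilon}.$$

By (3), the length of the curve on this interval is at most

$$\int_{(1+\epsilon)\theta_0}^{1+\epsilon}\frac{\theta d_j+(C+1)\epsilon}{\theta-\theta_0}\,d\theta\le(1+\epsilon)d_j+(d_j+C+1)\,\epsilon\ln\frac2{\epsilon\theta_0}.$$

Since $\theta_0$ is a fixed power of $\epsilon$, the right side tends to $d_j$ as $\epsilon\to0$. Also, (S2) gives $\operatorname{dist}_p(x(\tau_{j+1}),K_{j+1})\le(2d_j+C)\epsilon$.

Take any sequence of such functions and curves with $\epsilon\to0$. If $x(\tau_j)\to\gamma_j$, then every limit point of $x(\tau_{j+1})$ lies in $K_{j+1}$ within distance $d_j$ of $\gamma_j$. By Lemma 3 it equals $\gamma_{j+1}$. Induction on $j$ proves the first claim.

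Since $\gamma_J\ne\gamma_0$, we have $\tau_J>0$ for small $\epsilon$. Hence $f=(1+\epsilon)\epsilon^{e_J}>0$ at that time. $\square$

We can now prove the main result.

**Theorem 1.** *Let $\varphi$ have order $\alpha>0$, and put $p=1+1/\alpha$. Let $B\ge1$ and $N\ge9B$ be integers, and put $n=\lfloor\sqrt{N/(9B)}\rfloor$. There are $M<N$, $\Phi\in\mathbb R^{M\times N}$, $y\in\mathbb R^M$ and $\lambda_0>0$ with*

$$\Phi\Phi^T=I,\qquad \max_{i,j}|(\Phi^T\Phi-I)_{ij}|\le1/B,$$

*such that the following holds. For every $0<\lambda\le\lambda_0$, every solution of (2) with $u(0)\in\{0,\Phi^Ty\}$ satisfies $\|u(t)\|_\infty\le3$ for all $t\ge0$. Moreover, there is a time $t^*$ such that*

$$F(a(t^*))>\min F\qquad\text{and}\qquad\int_0^{t^*}|\dot a_1|\,dt\ge L(n,p)=\frac1{72p}\exp\Big(\frac{n-1}{72p^2}\Big).$$

*Proof.* Put $\eta=D_1/8$. Fix $\epsilon$ small enough for Lemma 5, with the constant $C+1$ in place of the constant $C$ of Lemma 4. We then choose parameters $\omega$, $\xi$ and $\lambda_0$, in this order.

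*Step 1: the instance.* Write the polytope of Lemma 4 as

$$\Pi=\{(x,h):s_i(x,h)\ge0\text{ for all }i\ge1\},$$

with affine functions $s_i$ and $s_1=v$. Let $S$ be the maximum of $\sum_{i\ge1}s_i$ on $\Pi$. For $\omega\in(0,1]$, add one more function

$$s_0=S+\omega v-\sum_{i\ge1}s_i ,$$

which is nonnegative on $\Pi$. Let $s$ be the vector of all these functions.

For arbitrary real $(x,h)$, form the vector

$$(\mathbf 1+x,\ \mathbf 1-x,\ \xi s(x,h)).$$

It has at most $3n^2+6n-1\le9n^2$ entries. Repeat it $B$ times and append zeros up to length $N$. The resulting vectors form an affine space $\mathcal A$.

Choose $\Phi$ with orthonormal rows and $y$ so that $\mathcal A=\{a:\Phi a=y\}$. Apart from zero padding, $P$ is the Kronecker product of an orthogonal projector with $\mathbf 1\mathbf 1^T/B$. Hence $|P_{ij}|\le1/B$.

Write $s_i^-=\max(-s_i,0)$. On $\mathcal A$ we have

$$E(a)=B(2n+\xi S+\xi\omega f),\qquad f=v+\frac2\omega\sum_{i\ge0}s_i^-+\frac2{\xi\omega}\sum_l(|x_l|-1)_+ . \tag{8}$$

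The function $f$ equals $v$ on $\Pi$. Everywhere, it satisfies $f\ge v_++\omega^{-1}\sum_is_i^-$. Thus $\min f=0$.

If $f\le t\le2$, then $v\le t$ and every inequality of $\Pi$ is violated by at most $2\omega$. By Lemma 1, we may fix $\omega$ so small that every such $(x,h)$ is within $\ell_p$ distance $\epsilon$ of $\Pi\cap\{v\le t\}$. Consequently, the sublevel sets of $f$ satisfy (S1) and (S2) with constant $C+1$. Also, $s$ is bounded on $\{f\le2\}$ independently of $\xi$.

The $\ell_p$ norm of a displacement in $\mathcal A$ is

$$(2B)^{1/p}\big(\|\Delta x\|_p^p+\tfrac12\xi^p\|\Delta s\|_p^p\big)^{1/p}.$$

So, for small $\xi$, Lemma 5 applies to steepest descent curves of $E$ on $\mathcal A$.

*Step 2: the initial transient.* Let $a^\circ$ be $(\mathbf 1,\mathbf 1,0)$, repeated and padded as above. We claim that

$$u(t_\lambda)\to a^\circ\qquad\text{as }(\xi,\lambda)\to(0,0). \tag{9}$$

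Let $S_x$ and $S_h$ be the linear parts of $s$ in $x$ and $h$. Before repetition and padding, the direction space of $\mathcal A$ is

$$\{(x,-x,\xi S_xx+S_hh)\}.$$

Its dimension is the same for all $\xi\ge0$, so $P$ converges to a projector $P_0$ as $\xi\to0$. The range of $P_0$ is orthogonal to $a^\circ$. Since $\mathcal A$ contains points tending to $a^\circ$, we have $\Phi^Ty\to a^\circ$. This proves (9) when $u(0)=\Phi^Ty$, because then $t_\lambda=0$.

For $u(0)=0$, the vector field of (2) converges locally uniformly to that of

$$\dot u=\varphi\big((I-P_0)(a^\circ-u)\big).$$

This equation has the solution $u=m(t)a^\circ$, where $\dot m=\varphi(1-m)$ and $m(0)=0$.

That solution is unique. Indeed, for two solutions $u$ and $\tilde u$, monotonicity of $\varphi$ makes $\|(I-P_0)(u-\tilde u)\|_2$ nonincreasing. This quantity is therefore zero, and so the derivatives agree. By continuous dependence [18, Theorem II.3.2], all solutions of (2) converge to $m(t)a^\circ$ uniformly on bounded intervals.

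Choose $t_1$ with $1-m(t_1)$ positive and arbitrarily small. For small $\xi$ and $\lambda$ we have $t_1<t_\lambda$, and the remaining length up to $t_\lambda$ is at most $2N\|\rho(t_1)\|_2$ by Lemma 2. This proves (9). It also shows that $u$ stays arbitrarily close to the segment $[0,a^\circ]$ until time $t_\lambda$.

*Step 3: boundedness.* For $t\ge t_\lambda$, Lemma 2 and (9) give

$$\|a(t)\|_1\le F(a(t_\lambda))/\lambda=2nB+o(1),\qquad \operatorname{dist}_2(u(t),\mathcal A)=O(\lambda).$$

On $\mathcal A$ we have

$$\|a\|_1=B\Big(\sum_l2\max(1,|x_l|)+\xi\|s\|_1\Big).$$

So a point of $\mathcal A$ with $\ell_1$ norm at most $2nB+o(1)$ has all entries at most $2+o(1)$ in absolute value. Hence $\|u(t)\|_\infty\le3$ for all $t$, once $\xi$ and $\lambda$ are small.

*Step 4: entering the path.* By (S1), there is $h^0$ with $(0,h^0)\in\Pi$ and $v\le1$. Choose $\eta_1\in(0,\epsilon]$ such that $f(x,h^0)\le1+\epsilon$ whenever $\|x\|_p\le\eta_1$. For such $x$ the last term of (8) vanishes, so $\eta_1$ does not depend on $\xi$.

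For such $x$, the function $h\mapsto f(x,h)$ is a maximum of affine functions whose linear parts do not depend on $x$ or $\xi$. Suppose that $f(x,h)>1+\epsilon$. By Lemma 1, we can reach the level $1+\epsilon$ by changing only $h$, by an amount $O(f-1-\epsilon)$. This moves $a$ by $O(\xi(f-1-\epsilon))$ and lowers $E$ by at least $B\xi\omega(f-1-\epsilon)$. Thus

$$|\partial E|\ge c_1\qquad\text{whenever }\|x\|_p\le\eta_1\text{ and }f>1+\epsilon, \tag{10}$$

where $c_1>0$ does not depend on $\xi$.

Let $\bar a$ be any limit curve from Lemma 2. By (9), $\bar a(0)\to a^\circ$ as $\xi\to0$, uniformly over these curves. Also $E(a^\circ)=2nB\le\min_{\mathcal A}E$. Fix $\xi$ so small that the previous steps apply and

$$\|x(0)\|_p<\eta_1/2,\qquad E(\bar a(0))-\min_{\mathcal A}E<c_1\eta_1/2 .$$

By (3) and (10), the curve reaches $\{f\le1+\epsilon\}$ before it has travelled $\eta_1/2$. At that time $\|x\|_p\le\epsilon$, so Lemma 5 applies from then on.

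*Step 5: the length.* The first entry of $\bar a$ is $1+x_1$, and $x(\tau_j)$ is within $\eta$ of $\gamma_j$ for every $j$. Along the convergent subsequence, $a_1$ is eventually within $\eta$ of $\bar a_1$ at all these finitely many times. Each edge of type 1 therefore contributes at least $D_1-4\eta=D_1/2$ to the variation of $a_1$. By Lemma 3, the total is at least $L(n,p)$.

Let $t^*$ correspond to $\tau_J$. Then

$$F(a(t^*))/\lambda\to E(\bar a(\tau_J))>\min_{\mathcal A}E\ge\min F/\lambda ,$$

so $a(t^*)$ is not optimal for small $\lambda$.

We have shown that every sequence of solutions with $\lambda\to0$ has a subsequence that eventually satisfies the conclusion. Hence the conclusion holds for all solutions with $\lambda\le\lambda_0$, for some $\lambda_0>0$. $\square$

**Remark 1.** Taking $B=1$ gives length at least $c\,e^{c\sqrt N}$, with $c>0$ depending only on $\alpha$. In general, the restricted isometry constant of order $k$ is at most $k/B$. For $B=\lfloor\sqrt N\rfloor$, the matrix is a tight frame with coherence $O(N^{-1/2})$, and the length is still $e^{\Omega(N^{1/4})}$.

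## 4. Consequences and Discussion

### 4.1. Fixed-Time Convergence

Here a scalar gain may depend on time, on the state, on its history and on the data. Normalized and prescribed-time gains are included.

**Corollary 1.** *Take the instance of Theorem 1 with $0<\lambda\le\lambda_0$. Let $k\ge0$ be locally integrable on $[0,T)$, where $T<\infty$, and let*

$$\dot u=-k(t)\varphi(r),\qquad u(0)=0 .$$

*If $F(a(t))\to\min F$ as $t\uparrow T$, then*

$$T\cdot\operatorname*{ess\,sup}_{t<T}|\dot a_1|\ge L(n,p),\qquad T\int_0^T|\dot a_1|^2\,dt\ge L(n,p)^2 .$$

*Proof.* In the time variable $\int_0^tk$, the curve is an initial part of a solution of (2). Since $F$ is nonincreasing and exceeds its minimum at $t^*$, this part contains $[0,t^*]$. So $\int_0^T|\dot a_1|\ge L(n,p)$. The first bound follows directly, and the second by the Cauchy–Schwarz inequality. $\square$

The response of [4] has order $\alpha$ for every $0<\alpha\le1\le\beta$. Thus no choice of its two exponents, even combined with an adaptive common gain, gives a polynomial settling time at a polynomial slew rate on all instances with bounded signals.

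### 4.2. Proximal Flows and Iterative Soft Thresholding

Let $\mathcal T(z)=H_\lambda(z+\Phi^T(y-\Phi z))$ be the proximal gradient map with unit step. CAPPA [5] with unit step is a time change of the flow $\dot z=\mathcal T(z)-z$. Iterative soft thresholding [19] is the recursion $z^{k+1}=\mathcal T(z^k)$.

**Corollary 2.** *Take the instance of Theorem 1 for $\varphi(t)=t$, with $\lambda$ sufficiently small. Started at $0$, both the flow and the iteration stay in $[-3,3]^N$. Both have Euclidean length at least $L(n,2)$ before reaching a minimizer.*

*Proof.* For the flow, $u=Pz+\Phi^Ty$ solves (2) with $u(0)=\Phi^Ty$, and $a=\mathcal T(z)$. We have $|\dot a_1|\le\|\dot u\|_2\le\|\dot z\|_2$. If $z$ is a minimizer, then so is $a=z$, so this can happen only after $t^*$. Boundedness holds because $z(t)$ is a convex combination of $0$ and earlier values of $a$.

For the iteration, put $\Delta^k=z^{k+1}-z^k$. Then $z^1=H_\lambda(\Phi^Ty)$ and $\|\Delta^1\|_2\le\|Pz^1\|_2\le\sqrt N\lambda$. Since $\mathcal T$ is nonexpansive, $\|\Delta^k\|_2\le\sqrt N\lambda$ for all $k\ge1$. Each of these iterates is within $\sqrt N\lambda$ of $\mathcal A$.

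The vector $r^{k+1}=-P\Delta^k$ belongs to $\partial F(z^{k+1})$. Hence

$$F(z^k)-F(z^{k+1})\ge\|P\Delta^k\|_2^2+\tfrac12\|\Phi\Delta^k\|_2^2=\tfrac12\|\Delta^k\|_2^2+\tfrac12\|r^{k+1}\|_2^2 .$$

Place $z^{k+1}$ at time $\tau=k\lambda$ and interpolate linearly. The limit argument of Lemma 2 gives (5) with $p=q=2$, starting at $\Phi^Ty$. Steps 3–5 of the proof of Theorem 1 then apply. $\square$

### 4.3. Linear Programming

The same construction gives a Klee–Minty theorem for gradient flow.

**Corollary 3.** *For every $n\ge1$ there are a polytope in $[-1,1]^d$ with at most $7n^2$ inequalities, where $d\le7n^2$, a linear objective, and a feasible starting point from which Euclidean projected gradient flow has length at least $L(n,2)$.*

*Proof.* Take $p=2$ and the polytope of Lemma 4 with small $\epsilon$. Write it in the coordinates $(x,\xi h)$ with small $\xi$, and minimize $v$. A bounded nonempty polyhedron has fewer variables than inequalities, which gives the bound on $d$.

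Projected gradient flow converges to the minimum, and its speed equals the slope almost everywhere [20]. It is therefore a steepest descent curve. Start at a point with $x=0$ and $v\le1$, and apply Lemmas 5 and 3 with $\eta=D_1/8$. $\square$

### 4.4. Scope of the Lower Bound

The instances contain numbers far below floating-point precision, so we report no simulations. Extreme scales are unavoidable, at least for Euclidean subgradient flow $z(t)$ of a convex function $f$ with minimizer $z^*$. For that flow,

$$\int_0^\infty t\|\dot z\|_2^2\,dt=\int_0^\infty(f(z)-f(z^*))\,dt\le\tfrac12\|z(0)-z^*\|_2^2 .$$

By the Cauchy–Schwarz inequality, the length on $[t_1,t_2]$ is at most $\|z(0)-z^*\|_2\sqrt{\tfrac12\ln(t_2/t_1)}$. An exponentially long trajectory must therefore span a doubly exponential range of time scales.

Our theorem excludes polynomial bounds in the dimension alone. It does not exclude bounds that depend on a condition number or on the bit length of the data. The minimizers in our instances are dense, so the theorem does not conflict with guarantees for sufficiently sparse signals. It also does not cover different dynamics, such as those of [7]. The constants in the exponent are small and have not been optimized.

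## 5. Conclusion

For every response of positive order, we have constructed ill-conditioned LASSO instances on which the network (2), started from rest with a small threshold, has a bounded trajectory of length $e^{\Omega(\sqrt N)}$. On these instances, a common gain can shorten the settling time only by raising the slew rate in proportion. Projected gradient flow on linear programs has the same obstruction. For that flow, the gap between our lower bound and the general upper bound $2^{O(N\log N)}$ remains open.
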